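# Minimax bias of affine equivariant regression functionals

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximum bias of a regression, scale and affine equivariant functional under an $\varepsilon$ amount of contamination is at least a classical quantity $b(\varepsilon)$. The projection functionals of Maronna and Yohai (1993) and Zuo (2018) come within a factor of about two of it. This article asks whether an equivariant functional can reach $b(\varepsilon)$ itself when there are several carriers.

For normal errors and all sufficiently small $\varepsilon$, it can. We construct an equivariant functional whose maximum bias is exactly $b(\varepsilon)$, simultaneously at all elliptical carrier distributions satisfying a second moment bound. The range of $\varepsilon$ does not depend on the dimension $p$, and the sample version has error at most $b(\varepsilon)+O(\sqrt{p/n})$. At the normal model the lower bound is also attained for all $\varepsilon$ sufficiently close to $1/2$.

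For double exponential errors the answer changes: at an elliptical model with two carriers, no equivariant functional reaches $b(\varepsilon)$. Huber's theorem on the median, which covers every symmetric unimodal error law, thus fails in this form for affine equivariant regression.

**Key words and phrases:** linear regression, affine equivariance, maximum bias, minimax bias, projection depth, robustness.

**Running title:** Equivariant minimax bias regression.

## 1 Introduction

We work with the linear model
$$y=\mathbf x'\beta+\sigma e,\qquad \mathbf x=\Sigma^{1/2}\mathbf x_0\in\mathbb R^p,\qquad p\ge2. \tag{1}$$
Here $\sigma>0$, $\Sigma$ is positive definite, and $\mathbf x_0$ is spherically distributed with no atom at the origin. Its first coordinate is denoted by $x_{01}$. The error $e$ is independent of $\mathbf x$ and has a positive symmetric unimodal density, with distribution function $F$. For a law $P$ of this form, write $\beta_P,\Sigma_P,\sigma_P$ for its parameters and put
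$$\|v\|_P=(v'\Sigma_Pv)^{1/2}/\sigma_P .$$
The Euclidean norm is $|v|$.

A functional $T$ is called *equivariant* if it is regression, scale and affine equivariant. That is, replacing $(y,\mathbf x)$ by $(sy+\mathbf x'\gamma,\,A'\mathbf x)$, with $s\neq0$ and $A$ nonsingular, replaces $T$ by $A^{-1}(sT+\gamma)$. The *maximum bias* (MB) of $T$ and the *minimax bias* are
$$\mathrm{MB}(\varepsilon;T,P)=\sup_G\big\|T\big((1-\varepsilon)P+\varepsilon G\big)-\beta_P\big\|_P,\qquad \mathrm{MB}^*(\varepsilon;P)=\inf_{T\text{ equivariant}}\mathrm{MB}(\varepsilon;T,P),$$
where $G$ is an arbitrary distribution and $0<\varepsilon<1/2$.

Huber (1964) proved that the median has minimax bias in the univariate location model, whatever the symmetric unimodal error law. Martin, Yohai and Zamar (1989) (MYZ89) took up the regression problem. For one carrier its solution is the median of the ratios $y/x$. For several carriers, MYZ89 and Yohai and Zamar (1993) solved it within restricted classes of estimates.

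Maronna and Yohai (1993) (MY93) and He and Simpson (1993) (HS93) established the lower bound $\mathrm{MB}^*\ge b_P(\varepsilon)$, where $b_P(\varepsilon)$ is the quantile of order $1/(2(1-\varepsilon))$ of $e/x_{01}$. The P-estimates of MY93 have an upper bound asymptotic to $2b_P(\varepsilon)$ as $\varepsilon\to0$. Zuo (2018) (Z18) gave the bounds $b_P\le\mathrm{MB}\le2b_P$ for the deepest projection regression functional at spherical carriers. Gao (2020) obtained the optimal finite sample order $\varepsilon+\sqrt{p/n}$, up to a constant. We know of no published result identifying $\mathrm{MB}^*$, or its slope at zero, at the normal model with $p\ge2$.

The difficulty is that an equivariant functional cannot use knowledge of $\Sigma$ or $\sigma$. Contamination can conceal changes of order $\varepsilon$ in both, which is the order of the bias itself. Whether such changes help the contaminator turns out to depend on the error law.

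For normal errors we prove that $\mathrm{MB}^*=b_P$ for all small $\varepsilon$. At the normal model this reads
$$\mathrm{MB}^*(\varepsilon;P)=\tan\frac{\pi\varepsilon}{2(1-\varepsilon)}$$
in every dimension, and we prove the same formula for $\varepsilon$ near $1/2$. For double exponential errors we exhibit a model with $\mathrm{MB}^*>1.05\,b_P$ for all small $\varepsilon$.

Section 2 defines the functional. Section 3 proves these three results, Section 4 treats finite samples, and Section 5 states what remains open.

## 2 Minimum unfitness functionals

Put $N_P(t)=2\,\mathrm E F(t|x_{01}|)$. This function increases strictly from $1$ to $2$ on $[0,\infty)$, and $N_P(b_P(\varepsilon))=1/(1-\varepsilon)$. Conditioning on $\mathbf x$ gives, for $\beta\ne\beta_P$,
$$P\big\{(y-\mathbf x'\beta)\,\mathbf x'(\beta_P-\beta)>0\big\}=\tfrac12N_P\big(\|\beta-\beta_P\|_P\big). \tag{2}$$

The following lemma is the lower bound argument of MY93 and HS93, written for any number of models.

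**Lemma 2.1** Let $P_1,\dots,P_k$ be images of $P$ under the transformations in the definition of equivariance, with $\int\max_jdP_j=1/(1-\varepsilon)$. Then
$$\mathrm{MB}^*(\varepsilon;P)\ge\min_\beta\max_j\|\beta-\beta_{P_j}\|_{P_j}.$$
In particular, $\mathrm{MB}^*(\varepsilon;P)\ge b_P(\varepsilon)$.

**Proof:** The probability measure $(1-\varepsilon)\max_jdP_j$ is an $\varepsilon$-contamination of every $P_j$. An equivariant functional has the same MB at each $P_j$ as at $P$, which gives the first claim. For the second, take $\Sigma=I$, $\sigma=1$ and the two slopes $\pm b_P(\varepsilon)u$ with $|u|=1$. By unimodality, $\int\max_j dP_j=N_P(b_P(\varepsilon))$. ∎

Let $\mathcal P$ be a class of models closed under these transformations. We use two such classes.

- $\mathcal P_M$ consists of all models (1) with $e\sim N(0,1)$, $\mathrm E|x_{01}|=\sqrt{2/\pi}$ and $\mathrm Ex_{01}^2\le M$. The condition on $\mathrm E|x_{01}|$ only normalizes $\Sigma$.
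- $\mathcal N$ consists of the models in which $e$ and $\mathbf x_0$ are both standard normal.

For a nonempty family $\mathcal M\subset\mathcal P$, define the *unfitness* of $\beta$ by
$$\mathrm{UF}_\varepsilon(\beta;\mathcal M)=\sup_{P\in\mathcal M}\frac{\|\beta-\beta_P\|_P}{b_P(\varepsilon)}.$$
For a distribution $Q$, let $\mathcal M(Q)=\{P\in\mathcal P:(1-\varepsilon)P\le Q\}$ be the family of models of which $Q$ is an $\varepsilon$-contamination. Our functional is
$$T^*_\varepsilon(Q)=\arg\min_{\beta\in\mathbb R^p}\mathrm{UF}_\varepsilon\big(\beta;\mathcal M(Q)\big). \tag{3}$$
If $\mathcal M(Q)$ is empty, any equivariant functional, such as a P-estimate, may be used instead.

**Remarks 2.1**

(I) Suppose that the slopes $\beta_P$, $P\in\mathcal M$, are bounded and the norms $\|\cdot\|_P/b_P(\varepsilon)$ are uniformly equivalent. Then $\mathrm{UF}_\varepsilon^2$ is finite and strongly convex, so it has a unique minimizer. This will be the case below. Since the criterion is invariant, $T^*_\varepsilon$ is then equivariant.

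(II) The functional attains the lower bound throughout $\mathcal P$ provided that, for every $Q$, the ellipsoids
$$E_P=\{\beta:\|\beta-\beta_P\|_P\le b_P(\varepsilon)\},\qquad P\in\mathcal M(Q),$$
have a common point. By (2), any two of them meet. Even for balls, pairwise intersection guarantees a common point only after enlargement by Jung's constant. Gupta, Hopkins and Price (2023) showed that this loss is unavoidable in robust mean estimation under a covariance bound.

(III) Taking a center of the parameter values consistent with $Q$ is a standard device, related to the minimum distance functionals of Donoho and Liu (1988). The term "unfitness" is from Z18. The criterion of Z18 is not itself affine invariant: replacing $\mathbf x$ by $A'\mathbf x$ introduces the direction-dependent factor $1/|Av|$.

## 3 Robustness of the minimum unfitness functional

### 3.1 Maximum bias under light contamination

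**Proposition 3.1** For every $M\ge1$ there is an $\varepsilon_0>0$, depending only on $M$, with the following property. For every $p\ge2$ and $0<\varepsilon\le\varepsilon_0$, the functional (3) built from $\mathcal P_M$ is equivariant, and
$$\mathrm{MB}(\varepsilon;T^*_\varepsilon,P)=\mathrm{MB}^*(\varepsilon;P)=b_P(\varepsilon)\qquad\text{for all }P\in\mathcal P_M .$$

The proof has two stages. Tests among three or four models, insensitive to first order to the design and the scale, show that the slopes in any counterexample must form two tight clusters. A separate argument then excludes two clusters exactly.

Let $\mathcal A$ be the class of Boolean combinations of at most twelve half-spaces of $\mathbb R^{p+1}$. Call $\mathcal M\subset\mathcal P_M$ *$\varepsilon$-compatible* if
$$\sum_{j=1}^4P_j(A_j)\le\frac1{1-\varepsilon} \tag{4}$$
for all $P_1,\dots,P_4\in\mathcal M$, repetitions allowed, and all disjoint $A_1,\dots,A_4\in\mathcal A$. Every $\mathcal M(Q)$ is $\varepsilon$-compatible.

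In this subsection $O(\cdot)$ and $o(\cdot)$ refer to $\varepsilon\to0$ with $M$ fixed. They are uniform in $p$, in the family and in its members. Write $\varphi$ and $\Phi$ for the standard normal density and distribution function. Taylor's formula gives $N_P(t)=1+2t/\pi+O(t^2)$, so
$$b_P(\varepsilon)=\pi\varepsilon/2+O(\varepsilon^2). \tag{5}$$

**Lemma 3.1** Let $P,P'$ belong to an $\varepsilon$-compatible family. Then $|P(A)-P'(A)|\le2\varepsilon$ for all $A\in\mathcal A$. Moreover, uniformly in $v\neq0$,
$$\frac{\sigma_P}{\sigma_{P'}}=1+O(\varepsilon),\qquad \frac{v'\Sigma_Pv}{v'\Sigma_{P'}v}=1+o(1),\qquad \|\beta_P-\beta_{P'}\|_P\le(1+o(1))\pi\varepsilon .$$

**Proof:** The first claim is (4) applied to $A$ and its complement.

Suppose $\sigma_P\le\sigma_{P'}$, and let $A=\{|y-\mathbf x'\beta_P|\le\sigma_P\}$. Then $P(A)=2\Phi(1)-1$, while $P'(A)\le2\Phi(\sigma_P/\sigma_{P'})-1$ by unimodality. This gives the claim on the scales.

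Suppose $s=\mathrm E_P|\mathbf x'v|\ge s'=\mathrm E_{P'}|\mathbf x'v|$. Integrating tail probabilities and using Chebyshev's inequality,
$$s-s'\le\int_0^\infty\min\{2\varepsilon,\,2Ms^2/t^2\}\,dt=O(\sqrt\varepsilon)\,s .$$
Since $s^2=(2/\pi)v'\Sigma_Pv$, the claim on the scatter matrices follows.

Finally, apply (2) to both models at the midpoint of their slopes. The two events are disjoint. By (4), the midpoint therefore lies in $E_P$ or in $E_{P'}$. Now use (5) and the two preceding claims. ∎

Call a finite $\varepsilon$-compatible family *normalized* if $0$ is in the convex hull of its slopes and one of its members has $\Sigma=I$ and $\sigma=1$. Let $H$ be the carrier distribution of that member, which is spherical. Put
$$\theta_P=2\beta_P/(\pi\varepsilon).$$
By Lemma 3.1, the set of points $\theta_P$ has diameter at most $2+o(1)$, and so is bounded.

We now define the tests. Fix $k\le4$, distinct vectors $a_1,\dots,a_k\in\mathbb R^p$, and positive weights $\lambda_1,\dots,\lambda_k$ with sum one. For each $\mathbf x$, cut the real line into $k$ intervals $(l_j(\mathbf x),u_j(\mathbf x)]$ of standard normal masses $\lambda_j$. Arrange them from left to right in increasing order of $\mathbf x'a_j$, breaking ties by the index. The sets
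$$A_j=\{l_j(\mathbf x)<y\le u_j(\mathbf x)\}$$
are disjoint and belong to $\mathcal A$.

Let $\mathbf g\sim N(0,I_p)$, and evaluate $l_j,u_j$ at $\mathbf g$. Call the test *balanced* if
$$\mathrm E\big[l_j\varphi(l_j)-u_j\varphi(u_j)\big]=0\quad\text{for every }j, \tag{6}$$
where terms at infinite endpoints are zero. Define
$$w_j=\frac\pi2\,\mathrm E\big[(\varphi(l_j)-\varphi(u_j))\,\mathbf g\big].$$
Note that $\sum_jw_j=0$. The endpoints depend only on the direction of their argument, and $\mathrm E|\mathbf x_0|=\mathrm E|\mathbf g|$. Hence both expectations are unchanged if $\mathbf g$ is replaced by $\mathbf x\sim H$.

**Lemma 3.2** Let $P_1,\dots,P_k$ belong to a normalized family, and write $\theta_j=\theta_{P_j}$. For fixed weights, uniformly over balanced tests,
$$\sum_j\theta_j'w_j\le1+o(1).$$

**Proof:** We have $\sigma_j=1+O(\varepsilon)$ and $\mathrm E_{P_j}(\mathbf x'\beta_j)^2=O(\varepsilon^2)$. The endpoints take finitely many values, determined by the weights. Expanding $\Phi((u_j-\mathbf x'\beta_j)/\sigma_j)-\Phi((l_j-\mathbf x'\beta_j)/\sigma_j)$ gives
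$$P_j(A_j)=\lambda_j+(\sigma_j-1)\,\mathrm E_{P_j}\big[l_j\varphi(l_j)-u_j\varphi(u_j)\big]+\mathrm E_{P_j}\big[(\varphi(l_j)-\varphi(u_j))\mathbf x'\beta_j\big]+O(\varepsilon^2).$$

The endpoints are constant on each of at most $24$ cones $C$, one for each ordering. By Lemma 3.1, $P_j(C)=H(C)+O(\varepsilon)$. By (6), the second term is therefore $O(\varepsilon^2)$.

The probabilities of $C\cap\{\pm\mathbf x'\theta_j>t\}$ under $P_j$ and $H$ differ by $O(\min\{\varepsilon,t^{-2}\})$. Integrating over $t>0$ shows that the third term equals its value under $H$ up to $o(\varepsilon)$. That value is $\varepsilon\theta_j'w_j$. Sum over $j$ and apply (4). ∎

For a triangle with squared side lengths $X,Y,Z$, put
$$V_{c_1,c_2}(X,Y,Z)=c_1^2\,\frac{2X+2Y-Z}4+c_2^2\,\frac Z4+\frac{c_1c_2}2\sqrt{4XY-(X+Y-Z)^2}.$$
Write $V_1=V_{0.44,\,0.589}$ and $V_2=V_{0.5,\,0.296}$.

**Lemma 3.3** Let $\theta_1,\dots,\theta_4$ be points of a normalized family.

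(i) If $X=|\theta_1-\theta_2|^2$, $Y=|\theta_1-\theta_3|^2$ and $Z=|\theta_2-\theta_3|^2$, then $\max(V_1,V_2)(X,Y,Z)\le1+o(1)$.

(ii) If $p\ge3$ and $\Gamma$ is the Gram matrix of the four points centered at their mean, then $0.367\operatorname{tr}\Gamma^{1/2}\le1+o(1)$.

**Proof:** (i) Take weights $\lambda_1\in(1/3,1/2)$ and $\lambda_2=\lambda_3=(1-\lambda_1)/2$. Put
$$z_j=\Phi^{-1}(1-\lambda_j),\qquad I_j=e^{-z_j^2/2},\qquad J_j=z_j\varphi(z_j),\qquad \vartheta=\frac\pi2\cdot\frac{J_1}{J_1+2J_2}.$$
For orthonormal $f_1,f_2$, let $a_1=f_1\cos\vartheta$ and $a_2=-a_3=f_2\sin\vartheta$.

Let $\psi$ be the polar angle of $\mathbf g$ in the plane of $f_1,f_2$. By symmetry it suffices to consider $0<\psi<\pi$. With $k_j=(\varphi(l_j)-\varphi(u_j))/\varphi(0)$, the test is as follows.

| range of $\psi$ | order, top to bottom | $k_1$ | $k_2-k_3$ |
|---|---|---|---|
| $(0,\ \pi/2-\vartheta)$ | $1,2,3$ | $I_1$ | $2I_2-I_1$ |
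| $(\pi/2-\vartheta,\ \pi/2+\vartheta)$ | $2,1,3$ | $0$ | $2I_2$ |
| $(\pi/2+\vartheta,\ \pi)$ | $2,3,1$ | $-I_1$ | $2I_2-I_1$ |

For $j=1$, the integrand in (6) is $J_1$ in the first and third rows and $-2J_2$ in the second. Its mean is $J_1-(2\vartheta/\pi)(J_1+2J_2)=0$. The three integrands sum to zero, and indices $2$ and $3$ are symmetric. So the test is balanced.

The radius of a planar standard normal vector has mean $1/(2\varphi(0))$. Therefore
$$w_j=\tfrac14\int_0^\pi k_j\,(f_1\cos\psi+f_2\sin\psi)\,d\psi .$$
This gives $w_1=c_1f_1$ and $w_2-w_3=c_2f_2$, where
$$c_1=\tfrac12I_1\cos\vartheta,\qquad c_2=I_2-\tfrac12I_1(1-\sin\vartheta).$$
With $m=\theta_1-(\theta_2+\theta_3)/2$ and $d=\theta_2-\theta_3$, we obtain
$$\sum_j\theta_j'w_j=c_1m'f_1+\tfrac12c_2\,d'f_2 .$$
The maximum over $f_1,f_2$ is the sum of the singular values of the matrix $(c_1m,\ c_2d/2)$. Its square is
$$c_1^2|m|^2+\tfrac14c_2^2|d|^2+c_1c_2|m\wedge d|=V_{c_1,c_2}(X,Y,Z),$$
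because $|m\wedge d|$ is twice the area of the triangle. By Lemma 3.2 this is at most $1+o(1)$. It is also nondecreasing in $c_1$ and $c_2$.

For $\lambda_1=0.38$ the numerical values are
$$z_1=0.30548,\quad z_2=0.49585,\quad I_1=0.95441,\quad I_2=0.88432,\quad\vartheta=0.39192 .$$
Hence $c_1=0.4410\ldots$ and $c_2=0.5893\ldots$, which proves the bound on $V_1$.

As $\lambda_1\uparrow1/2$, we have $\vartheta\to0$, $c_1\to1/2$ and $c_2\to\exp(-\Phi^{-1}(3/4)^2/2)-1/2=0.2965\ldots$. The points are bounded, so letting first $\varepsilon\to0$ and then $\lambda_1\uparrow1/2$ proves the bound on $V_2$.

(ii) Take equal weights. Let $a_1,\dots,a_4$ be the projections of the standard basis of $\mathbb R^4$ on the sum-zero subspace, embedded isometrically in $\mathbb R^p$. By symmetry the test is balanced and $w_j=c_0a_j$ for some $c_0$.

The two largest of four independent standard normals have means $1.02938$ and $0.29701$. With $z=\Phi^{-1}(3/4)$,
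$$3c_0=\sum_ja_j'w_j=\pi\big[1.02938\,\varphi(z)+0.29701\,(\varphi(0)-\varphi(z))\big]=1.103\ldots .$$
Thus $c_0>0.367$. The maximum of $\sum_j\theta_j'a_j$ over the embeddings is $\operatorname{tr}\Gamma^{1/2}$. Apply Lemma 3.2. ∎

**Lemma 3.4** Consider a sequence of normalized families with $\varepsilon\to0$ and $\min_P|\theta_P|\ge1-o(1)$. Then there are unit vectors $u$, one for each family, such that every $\theta_P$ is within $o(1)$ of $u$ or of $-u$.

**Proof:** We pass to subsequences freely, and squared distances below denote their limits.

Choose probability weights $\pi_P$ with $\sum\pi_P\theta_P=0$. For any point $\theta$ of the family,
$$\sum_P\pi_P|\theta_P-\theta|^2=\sum_P\pi_P|\theta_P|^2+|\theta|^2\ge2-o(1).$$
Summing this inequality gives the following property.

**(S)** For any $k\le3$ points of the family, some point of the family has squared distances to them summing to at least $2k$.

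Let $X$ be the squared diameter. Then $2\le X\le4$.

*(A) We show that $X>2.6$.* Suppose not. Choose four points, repetitions allowed, that maximize the sum of their six squared distances $d_{ij}^2$.

Starting from a diameter and applying (S) twice shows that this sum is at least $X+10$. Hence $\operatorname{tr}\Gamma\ge(X+10)/4$. Also $\sum_{j\ne i}d_{ij}^2\ge6$ for each $i$, since otherwise (S) would supply a better $i$th point.

For a unit vector $c\in\mathbb R^4$ with $\sum c_i=0$, we have $\sum_{i<j}c_ic_j=-1/2$. Therefore
$$c'\Gamma c=\frac X2+\sum_{i<j}c_ic_j(X-d_{ij}^2)\ge\frac X2-\frac12\sum_ic_i^2\sum_{j\ne i}(X-d_{ij}^2)\ge3-X .$$
So $\Gamma$ has three eigenvalues of size at least $3-X>0$, and in particular $p\ge3$. By concavity of the square root,
$$\operatorname{tr}\Gamma^{1/2}\ge2\sqrt{3-X}+\sqrt{(9X-14)/4}.$$
The right side is concave in $X$. It equals $3$ at $X=2$ and exceeds $2.79$ at $X=2.6$. Since $0.367\times2.79>1$, this contradicts Lemma 3.3(ii).

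*(B) We show that if $2.6\le X\le4$, $X\ge Y\ge Z$ and $Y+Z\ge4$, then $\max(V_1,V_2)>1$ unless $(X,Y,Z)=(4,4,0)$.*

Both functions are homogeneous of degree one. Both are concave on the convex cone of triangles, since the square root of the determinant is concave on positive semidefinite $2\times2$ matrices. By scaling down, we may assume that $X=2.6$ or $Y+Z=4$. The following values are rounded down.

| vertex | $(X,Y,Z)$ | $V_1$ | $V_2$ |
|---|---|---|---|
| $p_1$ | $(2.6,\ 2.6,\ 2.6)$ | 1.186 | |
| $p_2$ | $(2.6,\ 2,\ 2)$ | 1.007 | |
| $p_3$ | $(2.6,\ 2.6,\ 1.4)$ | 1.016 | |
| $p_4$ | $(3.5,\ 3.5,\ 0.5)$ | 1.033 | 1.046 |
| $p_5$ | $(4,\ 3.5,\ 0.5)$ | 1.088 | 1.112 |
| $p_6$ | $(4,\ 2,\ 2)$ | 1.175 | |
| $p_7$ | $(4,\ 4,\ 0)$ | | exactly 1 |

The face $X=2.6$ is the triangle $p_1p_2p_3$. The face $Y+Z=4$ is the union of the pentagon $p_2p_3p_4p_5p_6$ and the triangle $p_4p_5p_7$. By concavity, $V_1>1$ on the first two pieces, and $V_2>1$ on the third except at $p_7$.

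*(C) Conclusion.* Let $\theta_\pm$ be the ends of a diameter and $\bar\theta$ their midpoint. By (A), (B) and Lemma 3.3(i), any point whose squared distances to $\theta_\pm$ sum to at least $4$ forms the triangle $(4,4,0)$ with them. Such a point exists by (S), so $X=4$.

For any point $\theta$, that sum of squared distances is $2|\theta-\bar\theta|^2+2$. It cannot exceed $4$ in the limit, so $\max_P|\theta_P-\bar\theta|\le1+o(1)$. On the other hand,
$$\sum_P\pi_P|\theta_P-\bar\theta|^2\ge1-o(1)+|\bar\theta|^2 .$$
Hence $\bar\theta\to0$. Since $|\theta_P|\ge1-o(1)$, the sum of squared distances now tends to $4$ for every point. So every point approaches $\theta_+$ or $\theta_-$. Take $u=\theta_+/|\theta_+|$. ∎

**Proof of Proposition 3.1** By Lemma 3.1, the conditions of Remarks 2.1(I) hold for small $\varepsilon$. In view of Lemma 2.1, it suffices to prove the following claim.

**(C0)** For $\varepsilon\le\varepsilon_0(M)$, the ellipsoids $E_P$ of every nonempty $\varepsilon$-compatible family have a common point.

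Suppose that (C0) fails along a sequence $\varepsilon\to0$, with $p$ allowed to vary. By compactness of the ellipsoids, each family may be taken finite.

The lemma of Knaster, Kuratowski and Mazurkiewicz (1929) states that finitely many closed sets $E_i$ have a common point if $\operatorname{conv}\{\beta_i:i\in S\}\subset\bigcup_{i\in S}E_i$ for every index set $S$. So some subfamily has a point in the convex hull of its slopes that lies outside all of its ellipsoids.

Keep only that subfamily. Move the point to the origin, and rescale so that one member has $\Sigma=I$ and $\sigma=1$. These transformations preserve (4). The family is now normalized, and
$$\|\beta_P\|_P>b_P(\varepsilon)\quad\text{for all its members.} \tag{7}$$
By (5) and Lemma 3.1, Lemma 3.4 applies. The slopes thus form two nearly opposite clusters.

Let $\eta$ be the larger of the two angular diameters of the clusters, so that $\eta\to0$. Since $0$ is in the convex hull, there is a unit vector $v$ in the convex cone generated by one cluster with $-v$ in the cone generated by the other. Every slope makes an angle of at most $\eta$ with $v$ or with $-v$, according to its cluster. Put
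$$A^+=\{y\,\mathbf x'v>0\},\qquad A^-=\{y\,\mathbf x'v<0\}.$$

*(i) Using a common direction loses $O(\varepsilon\eta^2)$.* For $P$ in the cluster of $v$,
$$
\begin{aligned}
P\{y\,\mathbf x'\beta_P>0\}-P(A^+)&=\mathrm E_P\Big[\big(2\Phi(|\mathbf x'\beta_P|/\sigma_P)-1\big)\,\mathbf 1\{(\mathbf x'\beta_P)(\mathbf x'v)<0\}\Big]\\
&\le\tfrac1\pi\|\beta_P\|_P\,(1-\cos\eta_P).
\end{aligned}
$$
Here $\eta_P$ is the angle between $\Sigma_P^{1/2}\beta_P$ and $\Sigma_P^{1/2}v$, and we used $2\Phi(t)-1\le2\varphi(0)t$ and spherical symmetry. By Lemma 3.1, $\eta_P=O(\eta)$. The other cluster is treated in the same way. From (2) and (7), members of the respective clusters satisfy
$$P(A^\pm)>\frac1{2(1-\varepsilon)}-C\varepsilon\eta^2 \tag{8}$$
for a constant $C$. If $\eta=0$, this already contradicts (4). So assume $\eta>0$.

*(ii) Splitting the wider cluster gains order $\varepsilon\eta$.* Replacing $v$ by $-v$ if necessary, choose $P_2,P_3$ in the cluster of $v$ whose slopes make the angle $\eta$. Choose $P_1$ in the other cluster.

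Write $\beta_3-\beta_2=\zeta w$ with $|w|=1$ and $\zeta>0$. Then $\varepsilon\eta\le\zeta=O(\varepsilon)$. Interchanging $P_2$ and $P_3$ if necessary, assume $w'v\ge0$. With $L=4\pi M$, define
$$D=\{\mathbf x:\ \mathbf x'v>0,\ \tfrac13\le\mathbf x'w\le L,\ |\mathbf x'\beta_2|\le1\},$$
$$D_k=\{\mathbf x\in D,\ k<y-\mathbf x'\beta_2\le k+1\},\qquad k=1,2,3 .$$
Each $D_k$ is contained in $A^+$, and both $D_k$ and $A^+\setminus D_k$ belong to $\mathcal A$.

The Paley–Zygmund and Markov inequalities give $\Pr(1/3\le|x_{01}|\le L)\ge1/(4\pi M)$. Since $w'v\ge0$, spherical symmetry gives $H(D)\ge1/(16\pi M)-o(1)$. Moreover $h_j:=P_j(\mathbf x\in D)=H(D)+O(\varepsilon)$.

Define $\Psi=(\Psi_1,\Psi_2,\Psi_3)$ by
$$\Psi_k(h,\sigma,a)=h\Big[\Phi\Big(\frac{k+1-a}\sigma\Big)-\Phi\Big(\frac{k-a}\sigma\Big)\Big].$$
With $\mu=\mathrm E_{P_3}[\mathbf x'w\mid\mathbf x\in D]\in[1/3,L]$, Taylor's formula gives
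$$P_2(D_k)=\Psi_k(h_2,\sigma_2,0),\qquad P_3(D_k)=\Psi_k(h_3,\sigma_3,\zeta\mu)+O(\zeta^2).$$

The $k$th row of the Jacobian of $\Psi$ at $(h,1,0)$ is
$$\int_k^{k+1}\big(1,\ h(t^2-1),\ ht\big)\,\varphi(t)\,dt .$$
This matrix is nonsingular, because a nonzero quadratic cannot have a zero inside each of three disjoint intervals. Its inverse is bounded uniformly for $1/(17\pi M)\le h\le1$.

Both arguments of $\Psi$ above are within $O(\varepsilon)$ of $(H(D),1,0)$, and their last coordinates differ by at least $\zeta/3$. Consequently there are a $c=c(M)>0$ and a $k$ such that
$$|P_2(D_k)-P_3(D_k)|\ge c\,\zeta\ge c\,\varepsilon\eta .$$

*(iii) Contradiction.* Assign $A^-$ to $P_1$. Assign each of $D_k$ and $A^+\setminus D_k$ to whichever of $P_2,P_3$ gives it more mass. By (8), the three probabilities sum to at least
$$P_1(A^-)+\frac{P_2(A^+)+P_3(A^+)}2+\frac{c\,\varepsilon\eta}2>\frac1{1-\varepsilon}-2C\varepsilon\eta^2+\frac{c\,\varepsilon\eta}2 .$$
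Since $\eta\to0$, this eventually violates (4). This proves (C0) and the proposition. ∎

**Remarks 3.1**

(I) The functional uses only $\varepsilon$ and $M$. It is not given $\Sigma$, $\sigma$ or the radial law of the carriers.

(II) By (5), the minimax bias has slope $\pi/2$ at zero in every dimension. The upper bounds in MY93 and Z18 have slope $\pi$.

(III) Helly's theorem would suggest comparing $p+1$ models at a time. Claim (C0) shows that four suffice, which is what makes the result of Section 4 possible.

### 3.2 Maximum bias near the breakdown point

For $P\in\mathcal N$, the ratio $e/x_{01}$ is Cauchy. Hence $N_P(t)=1+(2/\pi)\arctan t$ and $b_P(\varepsilon)=\tan\alpha$, where $\alpha=\pi\varepsilon/(2(1-\varepsilon))$.

**Proposition 3.2** There is an absolute constant $\varepsilon_1<1/2$ with the following property. For every $p$ and $\varepsilon_1\le\varepsilon<1/2$, the functional (3) built from $\mathcal N$ is equivariant, and
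$$\mathrm{MB}(\varepsilon;T^*_\varepsilon,P)=\mathrm{MB}^*(\varepsilon;P)=\tan\frac{\pi\varepsilon}{2(1-\varepsilon)}\qquad\text{for all }P\in\mathcal N .$$

**Proof:** The members of $\mathcal N$ are the nondegenerate centered normal laws on $\mathbb R^{p+1}$. Let $P,P'$ have densities $f,f'$ and covariance matrices $S,S'$, and let $e^{\ell_j}$ be the eigenvalues of $S^{-1}S'$. Then $\rho(P,P')=(\sum\ell_j^2)^{1/2}$ is a metric (Bhatia (2007), Chapter 6).

Put $\omega(P,P')=\int\min(f,f')$. We have $\int\sqrt{ff'}=\prod_j\cosh(\ell_j/2)^{-1/2}$ and $1+t^2/2\le\cosh t\le e^{t^2/2}$. Therefore
$$\omega\le(1+\rho^2/8)^{-1/2}\le3/\rho,\qquad \|\sqrt f-\sqrt{f'}\|_2\le\rho/\sqrt8 . \tag{9}$$

Theorem 1.1 of Devroye, Mehrabian and Reddad (2018) states that the total variation distance is at least $\frac1{100}\min\{1,(\sum_j(e^{\ell_j}-1)^2)^{1/2}\}$. Since $|e^\ell-1|\ge|\ell|/12$ for $|\ell|\le11$, it follows that
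$$\int(f-f')_+\ge\rho/1200\quad\text{whenever }\rho\le11 . \tag{10}$$

Finally, put
$$L_P(\beta)=\tfrac12\log\big(1+\|\beta-\beta_P\|_P^2\big)=\tfrac12\log\frac{\mathrm E_P(y-\mathbf x'\beta)^2}{\min_\gamma\mathrm E_P(y-\mathbf x'\gamma)^2}.$$
The second expression shows that $|L_P(\beta)-L_{P'}(\beta)|\le\rho(P,P')$.

Let $\mathcal M(Q)$ be nonempty. Any two members have $\omega\ge2-1/(1-\varepsilon)>0$. By (9) the family is $\rho$-bounded, so Remarks 2.1(I) applies. We need a $\beta$ with $L_P(\beta)\le\log\sec\alpha$ for all $P\in\mathcal M(Q)$.

Put $K=11+6\cdot2400^2$, and choose $\varepsilon_1$ so that $\log\sec\alpha\ge K$ for $\varepsilon\ge\varepsilon_1$. If the family has $\rho$-diameter at most $K$, the slope of any member will do. Otherwise fix members $P_1,P_2$ with $\rho(P_1,P_2)>K$.

*(A) Every member is close to $P_1$ or $P_2$.* For a member $P$ with density $f$, put $s=\int(f-\max(f_1,f_2))_+$. Then
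$$s\le\frac1{1-\varepsilon}-\int\max(f_1,f_2)\le\omega(P_1,P_2)\le\frac3K . \tag{11}$$
Since $\omega(P,P_1)+\omega(P,P_2)\ge1-s$, we may assume by symmetry that $\omega(P,P_1)\ge1/4$. By (9), $r:=\rho(P,P_1)\le11$. Hence $\rho(P,P_2)\ge K-11$.

The set $U=\{f_2>f_1\}$ satisfies
$$P(U)\le s+\omega(P,P_2)\le6/(K-11)=2400^{-2}.$$
By (10), the Cauchy–Schwarz inequality and (9),
$$\frac r{1200}\le s+\int_U(f-f_1)_+\le s+2P(U)^{1/2}\|\sqrt f-\sqrt{f_1}\|_2\le s+\frac r{2400}.$$
Thus $r\le2400\,s$.

*(B) A common point.* Choose $\beta^*$ on the segment joining $\beta_{P_1}$ and $\beta_{P_2}$ such that
$$\|\beta^*-\beta_{P_1}\|_{P_1}=\|\beta^*-\beta_{P_2}\|_{P_2}=:\tan\alpha' .$$
By (2), $\int\max(f_1,f_2)\ge1+2\alpha'/\pi$. So (11) gives $0\le s\le2(\alpha-\alpha')/\pi$.

The function $\log\sec$ is convex and vanishes at zero. Therefore
$$\log\sec\alpha-\log\sec\alpha'\ge(\alpha-\alpha')\frac{\log\sec\alpha}\alpha\ge Ks\ge r .$$
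It follows that $L_P(\beta^*)\le\log\sec\alpha'+r\le\log\sec\alpha$. Lemma 2.1 supplies the matching lower bound. ∎

### 3.3 A model where the lower bound is not attained

**Proposition 3.3** Let $p=2$. Let $\mathbf x_0$ have density $(2\pi)^{-1}\exp(-|\mathbf x|)$, and let $e$ have density $\frac12\exp(-|t|)$. Then
$$\liminf_{\varepsilon\to0}\frac{\mathrm{MB}^*(\varepsilon;P)}{b_P(\varepsilon)}\ge\frac{6+2\sqrt3}9=1.0515\ldots .$$

**Proof:** Take $P$ with $\beta=0$, $\Sigma=I$ and $\sigma=1$, and put $m=\mathrm E|\mathbf x_0|$. Then $N_P(t)=1+(2/\pi)mt+o(t)$, so $b_P(\varepsilon)\sim\pi\varepsilon/(2m)$.

Let $u_1,u_2,u_3$ be unit vectors at mutual angles $2\pi/3$, and let $a=2/\sqrt3$. For small $t>0$, define $P_j$ by
$$\beta_j=tu_j,\qquad\sigma_j=1,\qquad\Sigma_j^{-1/2}=I+at\,(u_ju_j'-I/2).$$
By dominated convergence, the density of $P_j$ is differentiable in $L^1$ at $t=0$. Its score is
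$$|\mathbf x|\,\big[\xi_j-a(\xi_j^2-\tfrac12)\big],\qquad \xi_j=\operatorname{sign}(y)\,\mathbf x'u_j/|\mathbf x| .$$
Under $P$, the direction $\operatorname{sign}(y)\mathbf x/|\mathbf x|$ is uniform and independent of $|\mathbf x|$. Hence
$$\int\max_jdP_j=1+tmW+o(t),\qquad W=\mathrm E\max_j\big[\xi_j-a(\xi_j^2-\tfrac12)\big].$$

Order the cosines so that $\xi_1\ge\xi_2\ge\xi_3$. For an angle $\psi$ uniform on $(0,\pi/3)$,
$$\xi_1=\cos(\pi/3-\psi),\qquad\xi_1+\xi_2=\cos\psi,\qquad\xi_1-\xi_2=\sqrt3\sin\psi .$$
The second bracket exceeds the third by $(\xi_2-\xi_3)(1+a\xi_1)\ge0$. It exceeds the first by $\sqrt3\sin\psi\,(a\cos\psi-1)$.

With $k=3\sqrt3/(2\pi)$, we have $\mathrm E\xi_1=k$ and $\mathrm E\xi_1^2-\frac12=k/4$. Therefore
$$W=k-\frac{ak}4+\frac{3\sqrt3}\pi\int_{1/a}^1(as-1)\,ds=k\Big(\frac{3a}4-1+\frac1a\Big)=k(\sqrt3-1).$$

By continuity we can choose $t\sim\varepsilon/(mW)$ with $\int\max_jdP_j=1/(1-\varepsilon)$. Every point of the plane is at distance at least $t$ from some $tu_j$, and $\|\cdot\|_{P_j}=(1+O(t))|\cdot|$. Lemma 2.1 now bounds the lower limit from below by $2/(\pi W)=(6+2\sqrt3)/9$. ∎

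**Remarks 3.2**

(I) With the same carriers and normal errors, Proposition 3.1 gives $\mathrm{MB}^*=b_P$ for small $\varepsilon$. The change in the answer is due to the error law alone.

(II) The three models share the same $\sigma$. So the conclusion holds for all regression and affine equivariant functionals, whether or not they are scale equivariant.

## 4 The finite sample version

No model is dominated by an empirical distribution $Q_n$, so (3) has to be relaxed before it is applied to data. As in Yatracos (1985), we compare measures only on a Vapnik–Chervonenkis (VC) class. For $t>0$, put
$$\mathcal M_n=\big\{P\in\mathcal P_M:\ (1-\varepsilon)P(A)\le Q_n(A)+t\ \text{ for all }A\in\mathcal A\big\}.$$
Let $T_n^*$ minimize $\mathrm{UF}_{\varepsilon+4t}(\cdot\,;\mathcal M_n)$. If $\mathcal M_n$ is empty, use any equivariant estimator.

**Proposition 4.1** There is an absolute constant $C$ with the following property. Let $0<\delta<1$, let $t=C\sqrt{(p+\log(1/\delta))/n}$, and suppose $\varepsilon+4t\le\varepsilon_0(M)$. Then $T_n^*$ is equivariant. For every $P\in\mathcal P_M$ and every $G$, an i.i.d. sample of size $n$ from $(1-\varepsilon)P+\varepsilon G$ satisfies
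$$\|T_n^*-\beta_P\|_P\le b_P(\varepsilon+4t)$$
with probability at least $1-\delta$.

**Proof:** For members $P_j$ of $\mathcal M_n$ and disjoint $A_j\in\mathcal A$,
$$\sum_{j=1}^4P_j(A_j)\le\frac{1+4t}{1-\varepsilon}\le\frac1{1-\varepsilon-4t}.$$
So $\mathcal M_n$ is $(\varepsilon+4t)$-compatible. If it is nonempty, Lemma 3.1 and (C0) show that the minimizer is unique and has unfitness at most one. Equivariance follows because $\mathcal A$ is invariant under nonsingular linear maps.

The class $\mathcal A$ has VC dimension $O(p)$. Let $Q=(1-\varepsilon)P+\varepsilon G$. For $C$ large enough, the VC inequality gives $\sup_{A\in\mathcal A}|Q_n(A)-Q(A)|\le t$ with probability at least $1-\delta$. On that event $P\in\mathcal M_n$, and the bound follows. ∎

**Remarks 4.1**

(I) At the normal model, with $\Sigma$ and $\sigma$ unknown, the bound is
$$\tan\frac{\pi\varepsilon}{2(1-\varepsilon)}+O\Big(\sqrt{\frac{p+\log(1/\delta)}n}\Big).$$
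The first term cannot be reduced. Under the common contamination of the two models in Lemma 2.1, any estimator has error at least $b_P(\varepsilon)$ with probability at least $1/2$ for one of them.

(II) We do not claim an efficient algorithm for $T_n^*$.

## 5 Discussions and concluding remarks

Under normal errors and light contamination, the factor two in the bounds of MY93 and Z18 can be removed completely while keeping all three equivariance properties. At the normal model, the lower bound is also the exact minimax bias near the breakdown point. In contrast to univariate location, attainability of the bound depends on the error law.

The results do not give the whole minimax curve. At the normal model we expect $\mathrm{MB}^*=b_P$ for every $\varepsilon<1/2$, but the range $\varepsilon_0<\varepsilon<\varepsilon_1$ is not covered. We have not evaluated $\varepsilon_0$, and the $\varepsilon_1$ supplied by the proof is extremely close to $1/2$.

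Like the minimax S-estimates of MYZ89, the functional $T^*_\varepsilon$ depends on $\varepsilon$. Whether one equivariant functional is minimax for all small $\varepsilon$ at once is left open. So are the model with an intercept and the exact value of the minimax bias in Proposition 3.3.
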